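# Responsible Bandit Learning via Comparison with a Single Arm: An Elementary Proof of the Limit Law and Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhao, Cui, Jiang, Kong, and Yan (2024) concerns a two-armed bandit whose rewards are protected by Laplace noise. It states that the mean-volatility utility converges to a bandit distribution, and that the probability of a given target interval converges at rate $O(1/(\epsilon\sqrt n))$. We obtain both assertions from one telescoping sum, which compares the adaptive strategy with the strategy that always pulls the same arm. The tools are Taylor's formula and Fourier inversion. The proof needs no stochastic calculus, no nonlinear expectation, and no smoothing of indicators, and it quotes no central limit theorem.

## Introduction

Local differential privacy (LDP) lets an agent learn from users without seeing their true rewards (Ren et al. 2020). In this setting, Zhao et al. (2024) control risk by steering a mean-volatility utility into an interval $[c-a,c+a]$. Their Theorem 1 gives the limit law of the utility and the rate at which the probability of this interval converges.

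They base that theorem on the nonlinear central limit theorem of Chen, Feng, and Zhang (2022) and Chen et al. (2023), which develops work of Chen and Epstein (2022). This is the closest earlier work. Its method starts from Brownian motion with two-valued drift, whose transition density was computed through local time by Karatzas and Shreve (1984). One proves regularity for expectations of smooth test functions, telescopes, and reaches indicators by approximation.

Two tasks remain after this machinery has been applied. (i) The theorem of Chen, Feng, and Zhang concerns test functions symmetric about $c$, which determine only the law of the distance from $c$. (ii) It gives no rate, and a rate for smooth functions deteriorates when they are made to approximate an indicator. Related quantitative results concern continuous even test functions (Zhang et al. 2025) or Gaussian increments (Bencheikh and Jourdain 2020). The technical appendix of Zhao et al. was not available to us, so our comparison is with the route indicated in their main text.

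This paper instead telescopes the function

$$F_k(x)=v_k(x)+w(k/n,x).$$

Here $v_k(x)$ is the exact probability that the centered utility, now at $x$, ends above $a$ if all $k$ remaining pulls use arm R. The adaptive strategy departs from arm R only when $x\le0$, so $v_k$ never has to be expanded near the discontinuity at $a$. The explicit function $w$ cancels the effect of these departures.

The advantages of this argument are as follows:

- A single tail estimate gives the full limit law and the rate, for both orderings of the arms.
- The indicator is used as it is, so no accuracy is lost to smoothing.
- No diffusion is constructed. The limit is identified by differentiating three normal distribution functions.

The ingredients are classical. Telescoping with Taylor's formula is due to Lindeberg (1922). Comparing a policy with the value function of a fixed policy is the performance-difference idea of Kakade and Langford (2002). Lemma 1 is a local limit estimate by exponential tilting (see Petrov 1975), Lemma 2 uses the method of images, and Lemma 3 uses the discrete Tanaka formula. All three are proved below. Our contribution is to combine them through $F_k$.

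Section 1 describes the model, Section 2 states the theorem, and Section 3 discusses its scope. The complete proof is in the Appendix.

## 1. The Framework for the LDP Two-Armed Bandit

### Local Differential Privacy for the Bandit Model

Arms L and R have means $\mu_L,\mu_R$ and a common variance $\sigma^2$. Their rewards lie in an interval of length $\kappa>0$ and are independent and identically distributed across rounds. The two reward laws are otherwise arbitrary.

In round $i$ the agent observes $Z_i$, the reward of the chosen arm plus $(\kappa/\epsilon)\Lambda_i$. The $\Lambda_i$ are independent of each other and of the rewards, with density $e^{-|z|}/2$. This is the Laplace mechanism (Dwork and Roth 2014). Write

$$\sigma_\epsilon^2=\sigma^2+\frac{2\kappa^2}{\epsilon^2},\qquad \alpha=\frac{\mu_R-\mu_L}{2},\qquad \beta=\frac{\mu_L+\mu_R}{2}.$$

### Responsible Two-Armed Bandit

Fix a horizon $n$ and a target $c\in\mathbb R$. Let $\mu_i$ be the mean of the arm chosen in round $i$. The utility is

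$$T_m=\frac1n\sum_{i=1}^m Z_i+\frac1{\sqrt n}\sum_{i=1}^m\frac{Z_i-\mu_i}{\sigma_\epsilon},\qquad 0\le m\le n.$$

The responsible strategy pulls L in round $m+1$ if $T_m\le c-(1-m/n)\beta$, and pulls R otherwise.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Definition 1** (Bandit distribution; Chen, Feng, and Zhang 2022). Put $x=\beta-c$. We write $\eta\sim\mathcal B(\alpha,\beta,c)$ if $\eta-c$ has density

$$f_x(z)=\phi(z-x)\,e^{\alpha(|z|-|x|)-\alpha^2/2}-\alpha e^{2\alpha|z|}\,\Phi(-|z|-|x|-\alpha).\tag{1}$$

## 2. Theoretical Results

### Laplace Mechanism

**Theorem 1.** Fix $a>0$ and $\epsilon_0>0$, and let $\eta\sim\mathcal B(\alpha,\beta,c)$. For all $n\ge1$, all $0<\epsilon\le\epsilon_0$, and either choice of sign,

$$\big|P(\pm(T_n-c)>a)-P(\pm(\eta-c)>a)\big|\le\frac{C}{\epsilon\sqrt n},\tag{2}$$

where $C$ depends only on $\alpha,\beta-c,\kappa,\epsilon_0,a$. Consequently $T_n\xrightarrow{\mathcal L}\eta$ for every fixed $\epsilon>0$, and

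$$\Delta_n:=\big|P(|T_n-c|\le a)-P(|\eta-c|\le a)\big|\le\frac{2C}{\epsilon\sqrt n}.$$

**Remark 1.1.** Let $\bar\mu$ and $\underline\mu$ be the larger and smaller mean. For $(\mu_L,\mu_R)=(\bar\mu,\underline\mu)$ the limit is $\mathcal B\big(\frac{\underline\mu-\bar\mu}2,\frac{\bar\mu+\underline\mu}2,c\big)$, as in Zhao et al. (2024). The opposite ordering changes the sign of the first parameter. They also restate the rate as a regret bound. In that cumulative form, both $n\Delta_n$ and $\sum_{k\le n}\Delta_k$ are $O(\epsilon^{-1}\sqrt n)$.

**Remark 1.2.** The bound $\epsilon_0$ is arbitrary, but some bound is necessary. If $\sigma>0$, $n=1$, and $\epsilon\to\infty$, then $T_1$ converges to a bounded variable, whereas $\eta$ is unbounded.

**Remark 1.3.** Theorem 1 centers each reward at its true mean. Suppose instead that $\mu_R>\mu_L$, but L is still centered at $\bar\mu$ and R at $\underline\mu$. Then the utility leaves every bounded interval: for fixed $\epsilon$, $P(|T_n-c|\le a)=O(1/n)$.

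## 3. Discussion

The privacy noise shortens the proof in two places. Its Fourier transform supplies the decay needed in Lemma 1, and its lack of memory controls the crossings of zero in Lemma 3.

As in the original statement, the target interval is fixed, and we do not claim that $C$ stays bounded as $a\to0$. Optimality among all strategies is a separate assertion of Zhao et al. (their Lemma 1), which is neither used nor reproved here.

## Appendix

### The Centered Utility

Constants $C$, including those implied by $O(\cdot)$, depend only on the parameters listed in Theorem 1. Put

$$\rho=\frac{1+\sigma_\epsilon}{\sqrt n},\qquad \lambda=1+\frac{\sigma_\epsilon}{\sqrt n},\qquad b=\frac{\kappa}{\epsilon\sigma_\epsilon}.$$

Since $\sigma\le\kappa$, we have $(2+\epsilon_0^2)^{-1}\le b^2\le\frac12$ and $\rho\le C/(\epsilon\sqrt n)$. It suffices to bound the left side of (2) by $C\rho$, so we may assume $\rho<\frac12$. Then $n\ge5$ and $1\le\lambda\le1+\rho<2$.

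Let $X_m=T_m-c+(1-m/n)\beta$, so that $X_0=\beta-c$ and $X_n=T_n-c$. Set $s_m=+1$ if round $m+1$ uses R, and $s_m=-1$ if it uses L. Thus $s_mX_m=|X_m|$.

Write $E_m$ for expectation given the first $m$ rounds. The conditional law of $D_m=X_{m+1}-X_m$ is that of $D^{s_m}$, where

$$D^{s}=\frac{\alpha s}{n}+\frac{\lambda\,\xi^s}{\sqrt n},\qquad \xi^s=U^s+b\Lambda.\tag{3}$$

Here $U^s$ is the centered reward of arm $s$ divided by $\sigma_\epsilon$. It is independent of $\Lambda$ and satisfies $|U^s|\le\epsilon_0$. The variable $\xi^s$ has mean $0$ and variance $1$, and $E|\xi^s|^3e^{|\xi^s|}\le C$. Hence

$$ED^s=\frac{\alpha s}n,\qquad E(D^+)^2=E(D^-)^2=\frac{1+O(\rho)}n,\qquad E|D^s|^3=O\Big(\frac\rho n\Big).\tag{4}$$

We never use how the tie $X_m=0$ is broken. The setting is therefore preserved when $X_m,s_m,\xi^s$ are replaced by $-X_m,-s_m,-\xi^{-s}$. Since also $f_{-x}(-z)=f_x(z)$, it is enough to prove (2) with the plus sign.

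Let $S_k$ be a sum of $k$ independent copies of $D^+$, and define

$$v_k(x)=P(x+S_k>a),\qquad G(t,x)=\Phi\Big(\frac{x+\alpha t-a}{\sqrt t}\Big).$$

### Three Lemmas

**Lemma 1** (A single arm). For $5\le k\le n$, $t=k/n$, $0\le j\le3$, and $x\in\mathbb R$,

$$\big|\partial_x^j\big(v_k(x)-G(t,x)\big)\big|\le C\rho\,t^{-2}e^{-(a-x)/\sqrt t}.$$

In particular, the left side is $O(\rho)$ when $x\le a/2$, and also when $(k,x)=(n,X_0)$.

*Proof.* Let $g(z)=P\big((S_k-\alpha t)/\sqrt t>z\big)-\Phi(-z)$, and let $N$ be standard normal. For $\zeta=1+i\omega$ with $\omega$ real, Fubini's theorem gives

$$\int_{\mathbb R}e^{\zeta z}g(z)\,dz=\frac{p^k-q^k}{\zeta},$$

where

$$p=Ee^{\lambda\zeta\xi^+/\sqrt k}=\frac{Ee^{\lambda\zeta U^+/\sqrt k}}{1-\lambda^2b^2\zeta^2/k},\qquad q=Ee^{\zeta N/\sqrt k}=e^{\zeta^2/(2k)}.$$

Since $\lambda/\sqrt k<1$, Taylor's formula inside the expectations gives $p=1+\lambda^2\zeta^2/(2k)$ and $q=1+\zeta^2/(2k)$, each up to $O(|\zeta|^3k^{-3/2})$. Therefore

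$$k|p-q|\le C|\zeta|^3(\rho+k^{-1/2})\le C|\zeta|^3\rho\,t^{-1/2}.$$

Moreover,

$$\max(|p|,|q|)\le\frac{1+C/k}{1+b^2\omega^2/k}.$$

At $\omega=0$ this follows from the expansions. For general $\omega$, the modulus of the numerator of $p$ is at most its value at $0$, and the denominator has real part at least $(1-\lambda^2b^2/k)(1+b^2\omega^2/k)$. For $q$, use $e^{\omega^2/(2k)}\ge1+b^2\omega^2/k$.

Bernoulli's inequality gives $(1+b^2\omega^2/k)^{k-1}\ge(1+b^2\omega^2/5)^4\ge|\zeta|^8/C$. Thus

$$|p^k-q^k|\le k|p-q|\max(|p|,|q|)^{k-1}\le C\rho\,t^{-1/2}|\zeta|^{-5}.$$

We may now differentiate the inversion formula

$$g(z)=\frac1{2\pi}\int_{\mathbb R} e^{-\zeta z}\,\frac{p^k-q^k}{\zeta}\,d\omega$$

up to three times, obtaining $|g^{(j)}(z)|\le C\rho\,t^{-1/2}e^{-z}$. Substitute $z=(a-x-\alpha t)/\sqrt t$. ∎

To define the correction $w$, put

$$J(t,r)=\tfrac12e^{2\alpha a}\,\Phi\Big(\frac{-r-\alpha t-a}{\sqrt t}\Big),\qquad K(t,r)=\tfrac12e^{-2\alpha r}G(t,-r),$$

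$$w(t,x)=\begin{cases}J(t,x)-K(t,x),&x>0,\\ J(t,-x)+K(t,-x)-G(t,x),&x\le0.\end{cases}$$

Set $w(0,x)=0$ for all $x$, and $G(0,x)=0$ for $x\le a/2$.

**Lemma 2** (The correction). The following hold for $0\le t\le1$.

(i) $G$ is smooth on $x\le a/2$, and $w$ is smooth on each of $x\ge0$ and $x\le0$. On these regions each partial derivative is bounded uniformly in $(t,x)$. Both $w$ and $w_x$ are continuous across $x=0$.

(ii) For $s=\pm1$, on the half-line $sx\ge0$,

$$\tfrac12w_{xx}+\alpha s\,w_x-w_t=\begin{cases}0,&s=+1,\\ 2\alpha G_x,&s=-1.\end{cases}$$

(iii) $G(1,x)+w(1,x)=\int_a^\infty f_x(z)\,dz$ for every $x$.

*Proof.* (i) Take $z=a-x\ge a/2$ for $G$, and $z=a+r\ge a$ for $J$ and $K$. Each of these functions, and each of its partial derivatives, is bounded by a polynomial in $z$ and $t^{-1/2}$ times $e^{Cz-z^2/(2t)}$. This expression is bounded and tends to zero uniformly as $t\downarrow0$.

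Continuity of $w$ and $w_x$ amounts to $2K=G$ and $2J_r=-G_x$ at $(t,0)$. The first is immediate. The second follows from the identity

$$\phi(y-h)=e^{2yh}\phi(y+h)\tag{5}$$

with $y=a/\sqrt t$ and $h=\alpha\sqrt t$.

(ii) Since $\Phi(z/\sqrt t)$ solves the heat equation, $G$ and $J$ solve $u_t=\frac12u_{rr}+\alpha u_r$. This equation is preserved by the map $u(t,r)\mapsto e^{-2\alpha r}u(t,-r)$, so $K$ solves it too. This proves the case $s=+1$. The substitution $r=-x$ reverses the sign of the drift. For $s=-1$, therefore, only the term $-G$ contributes, and it contributes $2\alpha G_x$.

(iii) Both sides vanish as $a\to\infty$, so it suffices to compare derivatives in $a$. At $t=1$ and $r=|x|$, identity (5) gives

$$-\partial_aK=\tfrac12e^{-2\alpha r}\phi(a+r-\alpha),\qquad -\partial_aJ=-\partial_aK-\alpha e^{2\alpha a}\Phi(-a-r-\alpha).$$

Also $-\partial_aG=\phi(a-x-\alpha)$. For either sign of $x$, it follows that

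$$-\partial_a(G+w)=e^{\alpha(x-|x|)}\phi(a-x-\alpha)-\alpha e^{2\alpha a}\Phi(-a-|x|-\alpha)=f_x(a).\qquad ∎$$

The second derivative of $w$ may jump at zero. The resulting error is controlled by $\Gamma_m=\max(-s_mX_{m+1},0)$, the distance by which a step overshoots zero.

**Lemma 3** (Overshoots). $\sum_{m=0}^{n-1}E\Gamma_m^2=O(\rho)$.

*Proof.* We have

$$|X_{m+1}|-|X_m|=s_mD_m+2\Gamma_m.\tag{6}$$

The centered increments are orthogonal, so $E|X_n|\le|X_0|+|\alpha|+\lambda$. Summing (6) and using $E_m(s_mD_m)=\alpha/n$ gives $\sum_mE\Gamma_m\le|\alpha|+1$.

Put $\ell=\lambda b/\sqrt n$. By (3), the conditional law of $-s_mD_m$ is that of $\ell\Lambda$ plus an independent shift of size at most $C\ell$. Its density is therefore within a factor $e^{\pm C}$ of the density of $\ell\Lambda$. For $r\ge0$, direct integration gives

$$E\max(\ell\Lambda-r,0)^2=2\ell\,E\max(\ell\Lambda-r,0).$$

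Since $\Gamma_m=\max(-s_mD_m-|X_m|,0)$, we conclude that $E_m\Gamma_m^2\le Cn^{-1/2}E_m\Gamma_m$. Take expectations and sum over $m$. ∎

### Proof of Theorem 1

Let $F_k(x)=v_k(x)+w(k/n,x)$. Then $F_0(x)=\mathbf 1\{x>a\}$, while Lemma 1 and Lemma 2(iii) give

$$F_n(X_0)=P(\eta-c>a)+O(\rho).\tag{7}$$

Fix $0\le m<n$ and write $k=n-m-1$, $t=k/n$, $x=X_m$, and $s=s_m$. Let $A_m=0$ if $s=+1$, and $A_m=2\alpha G_x(t,x)/n$ if $s=-1$. We show that, up to small errors, one round changes the two parts of $F$ on average by $-A_m$ and $+A_m$.

**The single-arm part.** Since $v_{k+1}(x)=Ev_k(x+D^+)$,

$$E_mv_k(X_{m+1})-v_{k+1}(X_m)=Ev_k(x+D^s)-Ev_k(x+D^+),\tag{8}$$

with $x$ and $s$ held fixed on the right. If $s=+1$, this is exactly zero.

Suppose that $s=-1$, so $x\le0$, and that $k\ge5$. By Lemma 1 and Lemma 2(i), the first three derivatives of $v_k$ are bounded by $C$ on $(-\infty,a/2]$. Hence, for every real $h$,

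$$v_k(x+h)=v_k(x)+v_k'(x)h+\tfrac12v_k''(x)h^2+O(|h|^3).$$

For $h\le a/2$ this is Taylor's formula. For $h>a/2$ every term is $O(h^3)$, because $0\le v_k\le1$. By (4) and Lemma 1, the right side of (8) equals

$$-\frac{2\alpha}{n}v_k'(x)+O(\rho/n)=-A_m+O(\rho/n).$$

If $s=-1$ and $k\le4$, each term on the right of (8) is at most the probability that a sum of at most five increments exceeds $a$. This is $O(1/n)$ by the second moment bound in (4), and $A_m=O(1/n)$ as well. So for these five rounds, (8) equals $-A_m+O(1/n)$.

**The correction part.** If $x=0$, take derivatives from the side $s$. Lemma 2(i) gives

$$|w_{xx}(t,z)-w_{xx}(t,x)|\le C|z-x|+C\,\mathbf 1\{sz<0\}\qquad(z\ne0).$$

The part of the segment from $X_m$ to $X_{m+1}$ on which $sz<0$ has length $\Gamma_m$ and, if nonempty, ends at $X_{m+1}$. Taylor's formula with integral remainder therefore yields

$$w(t,X_{m+1})-w(t+\tfrac1n,X_m)=w_xD_m+\tfrac12w_{xx}D_m^2-\frac{w_t}n+O\big(|D_m|^3+\Gamma_m^2+n^{-2}\big),$$

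with all derivatives evaluated at $(t,x)$. By (4) and Lemma 2(ii), the conditional expectation of this difference is

$$A_m+O\big(\rho/n+E_m\Gamma_m^2\big).$$

**Summation.** When the two parts are added, $A_m$ cancels. Telescoping and Lemma 3 give

$$P(X_n>a)-F_n(X_0)=\sum_{m=0}^{n-1}E\big[F_{n-m-1}(X_{m+1})-F_{n-m}(X_m)\big]=O(\rho).$$

Together with (7), this proves (2). Adding the two tail estimates bounds $\Delta_n$. Since $a>0$ is arbitrary and $\eta$ has a density, the tail estimates also give convergence in law. ∎

### Proof of Remark 1.3

Let $d=\mu_R-\mu_L>0$. With the centering constants interchanged, (3) holds with $\alpha$ replaced by $\alpha_n=d/2+d\sqrt n/\sigma_\epsilon$. By (6), $|X_n|\ge\sum_ms_mD_m$, and this sum has mean $\alpha_n$ and variance $\lambda^2$. Once $\alpha_n>a$, Chebyshev's inequality gives

$$P(|X_n|\le a)\le\frac{\lambda^2}{(\alpha_n-a)^2},$$

which is $O(1/n)$ for fixed $\epsilon$. ∎
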